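# RANDOMIZATIONS OF FEWER THAN \(n+1\) DETERMINISTIC STRATEGIES: LOWER BOUNDS FOR CONSTRAINED PROBLEMS WITH FINITELY MANY ACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under suitable hypotheses, a problem with \(n\) expectation constraints is solved by a randomization, with state-independent weights, of \(n+1\) deterministic strategies. We study what is lost when only \(m\le n\) strategies are allowed. We consider static and normalized \(\alpha\)-discounted problems with a Borel state space, at most \(k\) actions, and costs in \([0,1]\). The error of a strategy is its largest additive violation of optimality or of a constraint. We first determine exactly the worst-case probability \(\Lambda\) that \(m\) deterministic strategies leave uncovered in an optimal strategy. Its exponent is a piecewise linear function of \(m/n\) with \(k-1\) pieces. We then show that the worst-case error is \(\Lambda/(1-\alpha+\alpha\Lambda)\), within a factor \(96n^3\). If the number of constraints is unrestricted, the same expression, with \(\Lambda=(1-1/k)^m\), is correct within an absolute constant. All the lower bounds come from explicit finite models.

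**Key words.** randomized strategies, extreme points, constrained Markov control processes, lower bounds, couplings

**AMS subject classifications.** 90C40, 90C25, 46A55

## 1. Introduction

A constrained optimization or control problem need not have an optimal deterministic strategy. González-Hernández and Hernández-Lerma [7] gave conditions under which a problem with \(n\) constraints has an optimal strategy of the form

\[
\varphi(\cdot|x)=\sum_{h=1}^m w_h\,\delta_{f_h(x)}(\cdot)\qquad\forall x\in X, \tag{1.1}
\]

with \(m\le n+1\). Here the \(f_h\) are deterministic strategies, and the weights \(w_h\ge0\) add up to 1. Their result covers allocation problems with an arbitrary state distribution [7, Theorem 5.2] and nonatomic discounted Markov control processes (MCPs) [7, Theorem 6.2].

The distinctive feature of (1.1), which we call an *\(m\)-randomization*, is that the weights do not depend on the state. One \(m\)-sided die, thrown before the state is observed, supplies all the randomness of a decision. We ask how far the number \(n+1\) of its sides can be reduced.

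**The price of a smaller die.** For nonatomic discounted models with bounded costs, one deterministic strategy suffices [5], so we allow atoms. A single state with \(n+1\) actions then shows that \(n+1\) strategies may be needed. That example, however, only reflects the size of the action set. If there are at most \(k\) actions, then \(k\) strategies with state-*dependent* weights reproduce every randomized strategy. Any further need for strategies comes from sharing the weights among the states.

To measure this effect, take costs in \([0,1]\) and normalized \(\alpha\)-discounted criteria; \(\alpha=0\) gives the allocation problem. The *error* of a strategy is the largest amount by which it exceeds the optimal value or a constraint bound. Let \(e_k(n,m,\alpha)\) be the infimum of the errors of the \(m\)-randomizations, in the worst case over feasible problems with \(n\) constraints and at most \(k\ge2\) actions. Put

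\[
g_\alpha(u):=\frac{u}{1-\alpha+\alpha u},\qquad 
\psi_k(u):=\int_0^u\ln\Big(1+\frac1{\lceil (k-1)(1-t)\rceil}\Big)dt\qquad(0\le u\le1). \tag{1.2}
\]

**Contributions of this paper.** Sections 2 and 3 concern a decomposition problem. Theorem 2.3 identifies the exact worst-case mass \(\Lambda=\Lambda_k(n,m)\) that remains when \(m\) weighted deterministic strategies are subtracted from a strategy with \(n\) extra actions. For \(m\le n\), this number lies within a factor \(k\) of \(\exp(-n\psi_k(m/n))\).

Sections 4 and 5 concern constrained problems. Theorem 4.2 gives

\[
\frac{g_\alpha(\Lambda)}{96n^3}\le e_k(n,m,\alpha)\le g_\alpha(\Lambda)\qquad(1\le m\le n,\ 0\le\alpha<1). \tag{1.3}
\]

For fixed \(k\), this determines the exponential rate of the error throughout the range below \(n+1\). For instance, if \(k=3\) and \(n\) is even, each of the first \(n/2\) strategies multiplies \(\Lambda\) by \(2/3\), each of the next \(n/2\) multiplies it by \(1/2\), and the last one makes it zero.

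Theorem 5.1 removes the polynomial factor when the number of constraints is unrestricted. For an absolute constant \(c>0\),

\[
g_\alpha\big(c(1-1/k)^m\big)\le\sup_n e_k(n,m,\alpha)\le g_\alpha\big((1-1/k)^m\big). \tag{1.4}
\]

Thus, for fixed \(k\) and \(\alpha\uparrow1\), the worst-case error falls from nearly 1 to nearly 0 in a window of bounded width around \(m=\ln\frac1{1-\alpha}\big/\ln\frac{k}{k-1}\).

**Related literature.** The bound \(n+1\) in [7] descends from Winkler's theorem on moment sets [15]. For countable state spaces, Feinberg and Shwartz [6] obtain optimal stationary strategies with at most \(n\) extra actions. For general state spaces, finite mixtures with state-dependent weights, or with a single draw at time zero, are studied in [2, 3, 4, 12]. López-Caro, Jonsson, and Calvo-Fullana [11] obtain constant-weight representations by deterministic Markov policies in nonstationary models. These results concern exact representation.

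Approximate Carathéodory theorems, such as those of Reis and Rothvoss [13], give errors that decay like a power of \(m\). They apply when performance is linear in the weights. In an MCP this holds for a single draw at time zero, but not for the stationary strategy (1.1).

The decomposition problem is related to minimum-entropy coupling. The procedure used for Theorem 2.3(a) is the greedy coupling of Kocaoglu, Dimakis, Vishwanath, and Hassibi [9], and the case \(k=2\) of that bound is essentially Lemma 12 of Li [10]. In an exact coupling, a weight can only be assigned to an outcome of at least the same probability. This observation underlies the entropy lower bounds in [1, 14], and Lemma 3.1 is a version of it that tolerates errors. To our knowledge, the exact value \(\Lambda_k(n,m)\) and the lower bounds in (1.3) and (1.4) are new.

Section 6 lists the questions that remain open.

## 2. Remainders of randomized strategies

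Throughout, \(X\) is a Borel space, \(k\ge2\), and \(A=\{0,\dots,k-1\}\). Each state \(x\) has a nonempty set \(A(x)\subset A\) of feasible actions, and \(\mathbb K:=\{(x,a)\mid a\in A(x)\}\) is a Borel set. We write \(\Phi\) for the set of stochastic kernels \(\varphi\) on \(A\) given \(X\) with \(\varphi(A(x)|x)=1\) for all \(x\). We write \(\mathbb F\) for the set of measurable \(f:X\to A\) with \(f(x)\in A(x)\) for all \(x\).

Let \(\mathcal R_m\subset\Phi\) be the set of \(m\)-randomizations (1.1) with \(f_h\in\mathbb F\). Zero weights are allowed.

**Definition 2.1.** The *excess* of \(\varphi\in\Phi\) is
\[
\sum_{x\in X}\big(|\operatorname{supp}\varphi(\cdot|x)|-1\big).
\]
An *\(m\)-term minorant* of \(\varphi\) consists of numbers \(w_1,\dots,w_m\ge0\) and strategies \(f_1,\dots,f_m\in\mathbb F\) such that
\[
\sum_{h=1}^m w_h\delta_{f_h(x)}\le\varphi(\cdot|x)\qquad\forall x\in X.
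\]
Its *remainder* is \(1-w_1-\dots-w_m\).

A minorant with remainder zero is a representation (1.1). The excess is relevant because the problems considered here have optimal strategies of excess at most \(n\); see Lemma 4.4.

**Definition 2.2.** A list \((j_1,k_1),\dots,(j_N,k_N)\) of pairs of integers is *admissible* for \((k,n,m)\) if

\[
1\le j_s<k_s\le k\quad\forall s,\qquad \sum_{s=1}^N j_s=m,\qquad \sum_{s=1}^N(k_s-1)\le n. \tag{2.1}
\]

Such a list exists if and only if \(m\le n\). In that case let

\[
\Lambda_k(n,m):=\max\prod_{s=1}^N\Big(1-\frac{j_s}{k_s}\Big), \tag{2.2}
\]

where the maximum is over all admissible lists. For \(m>n\) let \(\Lambda_k(n,m):=0\).

For a function \(c\) on \(\mathbb K\), write \(c(x,\varphi):=\sum_a c(x,a)\varphi(a|x)\).

**Theorem 2.3.** *Let \(k\ge2\) and \(n,m\ge1\).*

(a) *Every \(\varphi\in\Phi\) of excess at most \(n\) has an \(m\)-term minorant with remainder at most \(\Lambda_k(n,m)\).*

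(b) *Let \(m\le n\). There are a finite set \(X\), action sets \(A(x)\subset A\), a probability measure \(\nu\) on \(X\), costs \(c_0,\dots,c_n\) with values in \(\{0,1\}\), and numbers \(b_1,\dots,b_n\) for which the problem*

\[
\text{minimize }\int c_0(x,\varphi)\,\nu(dx)\quad\text{s.t.}\quad\int c_i(x,\varphi)\,\nu(dx)\le b_i\ \ (1\le i\le n),\ \ \varphi\in\Phi, \tag{2.3}
\]

*has exactly one solution \(\varphi^*\). Its excess is at most \(n\), and each of its \(m\)-term minorants has remainder at least \(\Lambda_k(n,m)\).*

Being the unique minimizer of a linear functional, \(\varphi^*\) is an extreme point of the constraint set studied in [7]. The next result evaluates (2.2).

**Proposition 2.4.** *For \(1\le m\le n\),*

\[
k^{-1}e^{-n\psi_k(m/n)}\le\Lambda_k(n,m)\le e^{-n\psi_k(m/n)}\le(1-1/k)^m. \tag{2.4}
\]

*The second inequality is an equality if \(k-1\) divides \(n\). If \(n\ge(k-1)m\), then \(\Lambda_k(n,m)=(1-1/k)^m\).*

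In particular, \(\Lambda_k(n,n)=k^{-n/(k-1)}\) when \(k-1\) divides \(n\).

## 3. Proofs of Theorem 2.3 and Proposition 2.4

All our examples use distributions with one principal action and several actions of equal small probability. For \(2\le l\le k\) and \(0<r\le1\), define \(p_{l,r}\) on \(\{0,\dots,l-1\}\) by

\[
p_{l,r}(0):=1-r+\frac rl,\qquad p_{l,r}(a):=\frac rl\quad(1\le a<l).
\]

For nonnegative vectors \(q,p\), let \(d(q,p):=\sum_a(q(a)-p(a))^+\). For probability vectors this is the total variation distance.

In the next two lemmas, \(w_1\ge\dots\ge w_m\ge0\) are fixed and
\[
T_i:=1-w_1-\dots-w_i\qquad(0\le i\le m).
\]
A vector \(q\) on \(\{0,\dots,l-1\}\) is *assembled from \(w\)* if \(q=\sum_h w_h\delta_{a_h}\) for some \(a_1,\dots,a_m\in\{0,\dots,l-1\}\).

**Lemma 3.1.** *If \(q\) is assembled from \(w\), and \(0\le i<i+j\le m\), then*

\[
T_{i+j}\ge\min\{T_i,r\}-\frac{jr}{l}-d(q,p_{l,r}). \tag{3.1}
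\]

*Proof.* Put \(\sigma:=r/l\). Write \(d:=d(q,p_{l,r})=d_0+d_1\), where \(d_0\) is the contribution of action 0. Let \(t\) be the number of weights among \(w_{i+1},\dots,w_{i+j}\) that exceed \(\sigma\). The other \(j-t\) weights are at most \(\sigma\), so it suffices to show that

\[
T_{i+t}\ge\min\{T_i,r\}-t\sigma-d. \tag{3.2}
\]

This is clear if \(t=0\). Let \(t\ge1\), so that \(w_1,\dots,w_{i+t}\) all exceed \(\sigma\), and put \(B:=\{h\le i+t\mid a_h\ne0\}\). If an action \(a\ne0\) receives at least one index of \(B\), then the sum of \(w_h-\sigma\) over those indices is at most \(q(a)-\sigma\). Hence

\[
\sum_{h\in B}(w_h-\sigma)\le d_1, \tag{3.3}
\]

and every term of this sum is positive.

Suppose that \(|B|\ge t\). The weights \(w_{i+1},\dots,w_{i+t}\) are the \(t\) smallest of the first \(i+t\). By (3.3) their sum is at most \(t\sigma+d_1\), and so \(T_{i+t}\ge T_i-t\sigma-d\).

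Suppose instead that \(|B|\le t-1\). Then
\[
\sum_{h\le i+t}w_h\le q(0)+|B|\sigma+d_1\le(1-r+\sigma+d_0)+(t-1)\sigma+d_1,
\]
and so \(T_{i+t}\ge r-t\sigma-d\). In both cases (3.2) holds. \(\square\)

We apply Lemma 3.1 at a decreasing sequence of scales.

**Definition 3.2.** A *ladder* consists of integers \(1\le j_s<k_s\le k\) \((1\le s\le N)\) with \(\sum_s j_s=m\), and positive numbers \(r_0=1,r_1,\dots,r_N\), such that
\[
\tau_s:=r_{s-1}(1-j_s/k_s)-r_s\ge0\qquad\forall s.
\]
The numbers \(\tau_s\) are its *tolerances*, and the distributions \(p_s:=p_{k_s,r_{s-1}}\) are its *targets*.

**Lemma 3.3.** *Consider a ladder, and for each \(s\) let \(q_s\) be a vector on \(\{0,\dots,k_s-1\}\) assembled from \(w\).*

(a) *If \(d(q_s,p_s)\le\tau_s\) for all \(s\), then \(T_m\ge r_N\).*

(b) *If \(w_1+\dots+w_m=1\), then there is an \(s\) such that*

\[
\sum_{a\ge1}|q_s(a)-p_s(a)|>\tau_s. \tag{3.4}
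\]

*Proof.* Let \(i_s:=j_1+\dots+j_s\) and \(i_0:=0\). We have \(T_{i_0}=r_0\). If \(T_{i_{s-1}}\ge r_{s-1}\), then (3.1) gives
\[
T_{i_s}\ge r_{s-1}(1-j_s/k_s)-\tau_s=r_s.
\]
This proves (a). In (b) we have \(T_m=0<r_N\), so \(d(q_s,p_s)>\tau_s\) for some \(s\). Since \(q_s\) and \(p_s\) are probability vectors, the left side of (3.4) is at least \(d(q_s,p_s)\). \(\square\)

**Proof of Theorem 2.3.** (a) We subtract weighted deterministic strategies from \(\varphi\) one at a time. At each stage the residual kernel is nonnegative and has the same total mass \(\lambda\) at every state.

If no state has two actions of positive residual mass, one more subtraction leaves remainder zero. Otherwise, let \(f(x)\) be the first action of largest residual mass at \(x\), let \(w\) be the minimum of these largest masses, and subtract \(w\delta_f\). Only finitely many states are randomized, so the minimum is attained, at a state with some number \(l\ge2\) of positive entries. Charge the step to one such state. Since \(w\ge\lambda/l\), the step multiplies \(\lambda\) by at most \((l-1)/l\). Moreover, the charged state loses a positive entry.

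Suppose that the remainder is still positive after \(m\) steps. Number the charged states \(1,\dots,N\). Let \(k_s\) be the original support size at state \(s\), and \(j_s\) the number of steps charged to it. The values of \(l\) in these steps are distinct elements of \(\{2,\dots,k_s\}\). Hence \(j_s<k_s\), and these steps together multiply \(\lambda\) by at most
\[
\prod_{l=k_s-j_s+1}^{k_s}\frac{l-1}{l}=1-\frac{j_s}{k_s}.
\]
The list \((j_s,k_s)\) is admissible. Therefore \(m\le n\), and the remainder is at most \(\Lambda_k(n,m)\).

(b) Take a list attaining (2.2), and make it a ladder with all tolerances zero. Then \(r_N=\Lambda_k(n,m)\). Let \(X=\{1,\dots,N\}\) and \(A(s)=\{0,\dots,k_s-1\}\), and let \(\nu\) be uniform.

Using indicator costs, impose \(\varphi(a|s)\le p_s(a)\) for all \(s\) and \(1\le a<k_s\). These are at most \(n\) constraints, and we add zero constraints if necessary. Let \(c_0\) be the indicator of action 0. The unique solution of (2.3) is \(\varphi^*(\cdot|s)=p_s\), whose excess is \(\sum_s(k_s-1)\le n\).

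An \(m\)-term minorant of \(\varphi^*\), with its weights sorted, gives vectors \(q_s\le p_s\) assembled from the same \(w\). Thus \(d(q_s,p_s)=0\) for all \(s\), and Lemma 3.3(a) shows that the remainder is at least \(r_N\). \(\square\)

**Proof of Proposition 2.4.** The integrand in (1.2) is nondecreasing in \(t\), nonincreasing in \(k\), and at least \(\ln(k/(k-1))\). Hence \(\psi_k\) is increasing and convex, \(\psi_l\ge\psi_k\) for \(2\le l\le k\), and the last inequality in (2.4) holds. Also, \(\psi_l\) is linear between consecutive multiples of \(1/(l-1)\), and
\[
(l-1)\,\psi_l\Big(\frac j{l-1}\Big)=\sum_{i=1}^j\ln\frac{l-i+1}{l-i}=-\ln\Big(1-\frac jl\Big)\qquad(0\le j<l).
\]
For an admissible list, apply Jensen's inequality with the additional weight \(n-\sum_s(k_s-1)\) at the point 0. This gives
\[
-\sum_s\ln\Big(1-\frac{j_s}{k_s}\Big)\ge\sum_s(k_s-1)\,\psi_k\Big(\frac{j_s}{k_s-1}\Big)\ge n\,\psi_k(m/n),
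\]
which is the second inequality in (2.4).

If \(n=(k-1)N\), equality is attained by taking all \(k_s=k\) and \(j_s\in\{\lfloor m/N\rfloor,\lceil m/N\rceil\}\), omitting pairs with \(j_s=0\). If \(n\ge(k-1)m\), then \(m\) copies of \((1,k)\) attain \((1-1/k)^m\).

Finally, let \(n=n'+n_0\), where \(k-1\) divides \(n'\) and \(0<n_0<k-1\). Put \(m':=\lfloor mn'/n\rfloor\), so that \(1\le m-m'\le n_0\). Take an optimal list for \((k,n',m')\), or the empty list if \(m'=0\). Its product is at least \(e^{-n\psi_k(m/n)}\), by the equality case and the monotonicity of \(\psi_k\). Appending \((m-m',n_0+1)\) multiplies the product by at least \(1/k\). This proves the first inequality. \(\square\)

## 4. Constrained MCPs

We now add a transition law \(Q\), which is a stochastic kernel on \(X\) given \(\mathbb K\), an initial distribution \(\gamma\), and a discount factor \(0\le\alpha<1\). For a possibly history-dependent randomized policy \(\pi\), put

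\[
V_i(\pi):=(1-\alpha)E^\pi_\gamma\sum_{t=0}^\infty\alpha^t c_i(x_t,a_t)\qquad(0\le i\le n),
\]

with \(0^0:=1\). We identify \(\Phi\) with the set of stationary policies. The constrained problem is

\[
\text{CP:}\qquad\text{minimize }V_0(\pi)\quad\text{s.t.}\quad V_i(\pi)\le b_i\quad(1\le i\le n).
\]

For \(\alpha=0\) this is (2.3), with \(\nu=\gamma\).

**Assumption 4.1.** (a) \(X\), \(A\), and \(\mathbb K\) are as in section 2.

(b) The costs \(c_0,\dots,c_n:\mathbb K\to[0,1]\) are measurable.

(c) CP has a feasible policy.

Let \(b_0\) be the optimal value of CP, and define

\[
\operatorname{err}(\varphi):=\max_{0\le i\le n}\big(V_i(\varphi)-b_i\big),\qquad 
e_k(n,m,\alpha):=\sup_{\rm CP}\ \inf_{\varphi\in\mathcal R_m}\operatorname{err}(\varphi).
\]

The supremum is over all problems with the given \(k,n,\alpha\) that satisfy Assumption 4.1. The error is nonnegative, and it vanishes exactly when \(\varphi\) solves CP. We will use that \(g_\alpha\) is increasing and that

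\[
\tfrac12\min\Big\{1,\frac u{1-\alpha}\Big\}\le g_\alpha(u)\le\min\Big\{1,\frac u{1-\alpha}\Big\}\qquad(0\le u\le1). \tag{4.1}
\]

**Theorem 4.2.** *Let \(k\ge2\), \(n,m\ge1\), \(0\le\alpha<1\), and \(\Lambda:=\Lambda_k(n,m)\).*

(a) *Under Assumption 4.1, some \(\varphi\in\mathcal R_m\) satisfies \(\operatorname{err}(\varphi)\le g_\alpha(\Lambda)\).*

(b) *Let \(m\le n\) and \(\bar n:=\min\{n,(k-1)m\}\). There is a problem with at most \(2n\) states that satisfies Assumption 4.1 and in which*

\[
\operatorname{err}(\varphi)\ge\frac{g_\alpha(\Lambda)}{96\,m\,\bar n^2}\qquad\forall\varphi\in\mathcal R_m. \tag{4.2}
\]

The problem in (b) is finite, so it also satisfies Assumption 6.1 of [7]. Theorem 4.2 gives (1.3). Together with (2.4) and (4.1), it also gives the following.

**Corollary 4.3.** *Fix \(k\ge2\). Suppose that \(1\le m_n\le n\), that \(m_n/n\to u\), and that \(n^{-1}\ln(1/(1-\alpha_n))\to\beta<\infty\). Then*
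\[
\lim_{n\to\infty}-\frac1n\ln e_k(n,m_n,\alpha_n)=\big(\psi_k(u)-\beta\big)^+ .
\]

In particular, giving up just one of the \(n+1\) strategies has an exponentially small worst-case price exactly when \(\beta<(\ln k)/(k-1)\).

For part (a) we need an optimal strategy of finite excess. The countable-state version of the next lemma goes back to [6], and a version for Markov policies is in [11]. The proof perturbs a policy at a single time, as in [11, 12]; see also [2]. We include it for completeness.

**Lemma 4.4.** *Under Assumption 4.1, CP has an optimal stationary policy of excess at most \(n\).*

*Proof.* Let \(M\) be the set of occupation measures
\[
\mu^\pi:=(1-\alpha)\sum_t\alpha^tP^\pi_\gamma\big((x_t,a_t)\in\cdot\,\big).
\]
We use two standard facts [8, section 6.3]. First, \(M\) consists of the probability measures \(\mu\) on \(\mathbb K\) whose state marginal satisfies \(\hat\mu=(1-\alpha)\gamma+\alpha\mu Q\). Second, if \(\mu\in M\) is disintegrated as \(\hat\mu(dx)\varphi(da|x)\) with \(\varphi\in\Phi\), then \(\mu=\mu^\varphi\).

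Let \(\mu_0\) be the occupation measure of the policy that chooses uniformly from \(A(x)\). For \(\mu\in M\), Borel \(B\subset\mathbb K\), and \(T\ge1\),
\[
\mu(B)\le k^T\mu_0(B)+\alpha^T .
\]
So \(M\) is a uniformly integrable, closed, convex subset of \(L^1(\mu_0)\), and is therefore weakly compact. By the Krein–Milman theorem, the minimum in CP is attained at an extreme point \(\mu=\mu^\varphi\) of the feasible subset of \(M\).

Call a bounded measurable function \(u\) on \(\mathbb K\) *centered* if \(u(x,\varphi)=0\) for all \(x\). For such a \(u\), define
\[
v_t(B):=(1-\alpha)\sum_{s\ge0}\alpha^sE^\varphi_\gamma\big[u(x_t,a_t)1_B(x_s,a_s)\big],\qquad v:=\sum_{t\ge0}2^{-t-1}v_t .
\]
The signed measure \(v\) depends linearly on \(u\). If \(|u|\le1\), then \(\mu\pm v_t\) is the occupation measure of the policy that uses \((1\pm u)\varphi\) at time \(t\) and \(\varphi\) at all other times. Hence \(\mu\pm v\in M\). Under \(\varphi\), the variables \(u(x_t,a_t)\) are martingale differences, so
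\[
\int u\,dv=(1-\alpha)\sum_t2^{-t-1}\alpha^tE^\varphi_\gamma\,u(x_t,a_t)^2 .
\]
Thus \(v\ne0\) unless \(u=0\) \(\mu\)-a.e.

Suppose that \(n+1\) centered functions were linearly independent in \(L^\infty(\mu)\). A suitably scaled nontrivial combination would satisfy \(|u|\le1\) and \(\int c_i\,dv=0\) for \(1\le i\le n\). Then \(\mu\pm v\) would be distinct feasible measures, contradicting extremality. Hence the centered functions span a space of dimension at most \(n\) in \(L^\infty(\mu)\).

Let \(Z\) be the set of states at which \(\varphi\) is not a Dirac measure. Disjoint subsets \(B\) of \(Z\) with \(\hat\mu(B)>0\) give independent centered functions
\[
1_B(x)\Big(a-\sum_{a'}a'\varphi(a'|x)\Big).
\]
So the restriction of \(\hat\mu\) to \(Z\) is carried by at most \(n\) points of positive mass. Each such point \(x\) contributes \(|\operatorname{supp}\varphi(\cdot|x)|-1\) to the dimension. On the remaining null part of \(Z\), replace \(\varphi\) by a deterministic strategy. This leaves the occupation measure unchanged and makes the excess at most \(n\). \(\square\)

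**Proof of Theorem 4.2(a).** Let \(\varphi^*\) be given by Lemma 4.4. By Theorem 2.3(a), it has an \(m\)-term minorant with remainder \(\lambda\le\Lambda\). Add \(\lambda\) to the first weight, and call the resulting \(m\)-randomization \(\varphi\).

Both \(\varphi\) and \(\varphi^*\) dominate the minorant. Therefore their laws of \((x_0,a_0,\dots,x_t,a_t)\) dominate a common measure of mass \((1-\lambda)^{t+1}\). As the costs lie in \([0,1]\),

\[
|V_i(\varphi)-V_i(\varphi^*)|\le(1-\alpha)\sum_{t\ge0}\alpha^t\big(1-(1-\lambda)^{t+1}\big)=g_\alpha(\lambda) \tag{4.3}
\]

for every \(i\). Since \(g_\alpha(\lambda)\le g_\alpha(\Lambda)\), part (a) follows. \(\square\)

**Proof of Theorem 4.2(b).** We build a process that waits at each state of a ladder, so that an error in a small action probability has time to affect the costs.

*The ladder.* Take a list attaining (2.2), and put \(D:=\sum_s(k_s-1)\). Then \(N\le m\) and \(N\le D\le\bar n\). Define \(r_0:=1\) and
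\[
r_s:=r_{s-1}\Big(1-\frac{j_s}{k_s}\Big)\Big(1-\frac1{2N}\Big).
\]
Since \((1-1/(2N))^N\ge1/2\), every \(r_s\) is at least \(\Lambda/2\). Using also \(1-j_s/k_s\ge1/k_s\), we get

\[
\tau_s=\frac{r_{s-1}(1-j_s/k_s)}{2N}\ge\frac1{2N}\max\Big\{\frac\Lambda2,\frac{r_{s-1}}{k_s}\Big\}. \tag{4.4}
\]

*The model.* The states are \(1,\dots,N\), together with absorbing states \(o_{s,a}\) for \(1\le s\le N\) and \(1\le a<k_s\). Let \(A(s)=\{0,\dots,k_s-1\}\) and \(A(o_{s,a})=\{0\}\), and put
\[
\gamma(s):=\frac{k_s-1}{D},\qquad H_s:=\min\Big\{\frac1{1-\alpha},\frac1{r_{s-1}}\Big\},\qquad\kappa_s:=(1-\alpha)H_s\le1 .
\]
At state \(s\), action 0 keeps the process at \(s\). An action \(a\ge1\) moves it to \(o_{s,a}\) with probability \(\kappa_s\), and otherwise keeps it at \(s\).

For each \(s\) and \(1\le a<k_s\) there is a constraint cost \(c_{s,a}\). It equals \(\kappa_s\) at the pair \((s,a)\), equals 1 at the state \(o_{s,a}\), and vanishes elsewhere. These \(D\) costs have disjoint supports, so the objective cost \(c_0:=1-\sum c_{s,a}\) takes values in \([0,1]\).

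Let \(\varphi^*(\cdot|s):=p_s\), and let the constraint bounds be \(b_{s,a}:=V_{s,a}(\varphi^*)\). Add \(n-D\) zero constraints. Since \(V_0=1-\sum V_{s,a}\), the policy \(\varphi^*\) is optimal.

*The costs of an \(m\)-randomization.* Fix \(\varphi\in\mathcal R_m\), and put
\[
\varepsilon:=\operatorname{err}(\varphi),\qquad \xi_{s,a}:=V_{s,a}(\varphi)-b_{s,a}.
\]
Each \(\xi_{s,a}\) is at most \(\varepsilon\), and \(-\sum\xi_{s,a}\le\varepsilon\). Hence

\[
\sum_{s,a}|\xi_{s,a}|=2\sum_{s,a}\xi_{s,a}^+-\sum_{s,a}\xi_{s,a}\le3D\varepsilon. \tag{4.5}
\]

The distributions \(q_s:=\varphi(\cdot|s)\) are assembled from the same weights. Fix an \(s\) satisfying (3.4). Write \(|\cdot|\) for the \(\ell^1\) norm of vectors indexed by \(a=1,\dots,k_s-1\), and put
\[
z_a:=H_sq_s(a),\qquad y_a:=V_{s,a}(\varphi)/\gamma(s).
\]
Define \(z^*\) and \(y^*\) in the same way from \(\varphi^*\). Conditioning on the first step gives
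\[
y_a=\kappa_sq_s(a)+\alpha\Big(1-\kappa_s\sum_{a'\ge1}q_s(a')\Big)y_a .
\]
Consequently,
\[
y=\frac z{1+\alpha|z|}=(1-\alpha|y|)\,z,
\]
and likewise for \(y^*\) and \(z^*\). Since \(|z^*|\le H_sr_{s-1}\le1\), we have \(1-\alpha|y^*|\ge1/2\). Moreover,
\[
(1-\alpha|y|)(z-z^*)=y-y^*+\alpha(|y|-|y^*|)\,z^* .
\]
If \(|y-y^*|\le1/4\), then \(1-\alpha|y|\ge1/4\), and this identity yields \(|z-z^*|\le8|y-y^*|\). Now \(|z-z^*|>H_s\tau_s\) by (3.4), and \(H_s\tau_s\le1\). So, whether or not \(|y-y^*|\le1/4\),
\[
|y-y^*|\ge H_s\tau_s/8 .
\]
By (4.4), the inequality \((k_s-1)/k_s\ge1/2\), and (4.1),
\[
\sum_a|\xi_{s,a}|=\gamma(s)\,|y-y^*|\ge\frac{k_s-1}{16ND}\min\Big\{\frac{\Lambda}{2(1-\alpha)},\frac1{k_s}\Big\}\ge\frac{g_\alpha(\Lambda)}{32ND}.
\]
Combining this with (4.5) gives \(\varepsilon\ge g_\alpha(\Lambda)/(96ND^2)\), which implies (4.2). \(\square\)

**Remark 4.5.** Under a Slater condition, the constraints in part (a) can be met exactly. Put \(\varepsilon:=g_\alpha(\Lambda)\), and suppose that some policy satisfies \(V_i\le b_i-\sigma\) for \(1\le i\le n\), where \(\sigma>\varepsilon\). By convexity of \(M\), lowering each constraint bound by \(\varepsilon\) preserves feasibility and raises the optimal value by at most \(\varepsilon/\sigma\). Part (a), applied to the tightened problem, gives a feasible \(\varphi\in\mathcal R_m\) with \(V_0(\varphi)\le b_0+\varepsilon(1+1/\sigma)\).

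## 5. Arbitrarily many constraints

By Theorem 4.2(a) and (2.4), the error \(e_k(n,m,\alpha)\) is at most \(g_\alpha((1-1/k)^m)\) for every \(n\). We now show that this bound is sharp up to a constant that depends on none of \(k\), \(m\), and \(\alpha\).

**Theorem 5.1.** *There is an absolute constant \(c\in(0,1)\) such that, for all \(k\ge2\), \(m\ge1\), and \(0\le\alpha<1\),*
\[
g_\alpha\big(c(1-1/k)^m\big)\le\sup_{n\ge1}e_k(n,m,\alpha)\le g_\alpha\big((1-1/k)^m\big).
\]
*The lower bound already holds for the supremum over problems with finite state spaces.*

For \(0<\varepsilon<1\), the inequality \(g_\alpha(u)\le\varepsilon\) is equivalent to \(u\le\varepsilon(1-\alpha)/(1-\alpha\varepsilon)\). Hence Theorem 5.1 has the following consequence.

**Corollary 5.2.** *Let \(0<\varepsilon<1\). The least \(m\) such that \(e_k(n,m,\alpha)\le\varepsilon\) for every \(n\) is*
\[
\frac{1}{\ln\frac k{k-1}}\,\ln\frac{1-\alpha\varepsilon}{\varepsilon(1-\alpha)}+O(k),
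\]
*with an absolute implied constant.*

The proof uses a ladder whose relative tolerances are summable. For probability vectors \(q,p\), let
\[
\mathcal H^2(q,p):=1-\sum_a\sqrt{q(a)p(a)}=\tfrac12\sum_a\big(\sqrt{q(a)}-\sqrt{p(a)}\big)^2
\]
be the squared Hellinger distance. Since \(\min\{q(a),p(a)\}\le\sqrt{q(a)p(a)}\), we have \(d(q,p)\ge\mathcal H^2(q,p)\).

**Lemma 5.3.** *There is an absolute constant \(c\in(0,1)\) with the following property. For all \(k\ge2\) and \(m\ge1\), there are distributions \(p_1,\dots,p_N\) on \(A\) and a probability vector \(\nu\) on \(\{1,\dots,N\}\) such that*

\[
\sum_s\nu(s)\,\mathcal H^2(q_s,p_s)\ge c(1-1/k)^m \tag{5.1}
\]

*whenever \(q_1,\dots,q_N\) are distributions on \(A\) assembled from the same \(m\) weights.*

*Proof.* Put \(\theta:=1-1/k\) and
\[
J_\ell:=\max\big\{1,\lfloor k/(2\ell^{2/3})\rfloor\big\}\qquad(\ell\ge1).
\]
Then \(k/(4\ell^{2/3})\le J_\ell\le k/2\). Let \(N\) be the least integer with \(J_1+\dots+J_N\ge m\). For \(1\le s\le N\), write \(\ell=\ell(s):=N+1-s\).

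Let \(j_s:=J_{\ell(s)}\) for \(s\ge2\), and choose \(j_1\in\{1,\dots,J_N\}\) so that \(\sum_sj_s=m\). Define a ladder by \(k_s:=k\), \(r_0:=1\), and
\[
r_s:=r_{s-1}\Big(1-\frac{j_s}k-\frac1{4\ell^2}\Big),\qquad\text{so that}\qquad\tau_s=\frac{r_{s-1}}{4\ell^2}.
\]
Let \(p_s\) be its targets.

We first bound the scales from below. If \(j_s=1\), then \(1-j_s/k=\theta^{j_s}\). If \(j_s\ge2\), then \(j_s/k\le1/(2\ell^{2/3})\). Since \(1-u\ge e^{-u-u^2}\) on \([0,1/2]\) and \(e^{-1/k}\ge\theta\), in both cases
\[
1-j_s/k\ge\theta^{j_s}\exp\big(-\tfrac14\ell^{-4/3}\big).
\]
Also, because \(j_s\le k/2\),
\[
\frac{r_s}{r_{s-1}}\ge\Big(1-\frac{j_s}k\Big)\Big(1-\frac1{2\ell^2}\Big)\ge\Big(1-\frac{j_s}k\Big)e^{-1/\ell^2}.
\]
As \(\sum\ell^{-4/3}\le4\) and \(\sum\ell^{-2}\le2\), it follows that \(r_N\ge e^{-3}\theta^m\). On the other hand, \(r_s/r_{s-1}\le e^{-j_s/k}\). Therefore

\[
r_{s-1}\ge r_s\ge r_N\exp\Big(\frac1k\sum_{\ell'<\ell}J_{\ell'}\Big)\ge e^{-3}\theta^m\exp\big(\tfrac14(\ell-1)^{1/3}\big). \tag{5.2}
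\]

Now define
\[
\eta_s:=\frac{r_{s-1}}{192\,\ell^4},\qquad\eta:=\Big(\sum_s\eta_s^{-1}\Big)^{-1},\qquad\nu(s):=\frac\eta{\eta_s}.
\]
By (5.2), \(\eta\ge c\theta^m\), where
\[
c^{-1}:=192\,e^3\sum_{\ell\ge1}\ell^4\exp\big(-\tfrac14(\ell-1)^{1/3}\big)<\infty .
\]

Given \(q_1,\dots,q_N\), choose \(s\) satisfying (3.4), and let \(S>\tau_s\) be the left side of (3.4). By the Cauchy–Schwarz inequality,
\[
S^2\le2\mathcal H^2(q_s,p_s)\sum_{a\ge1}\big(\sqrt{q_s(a)}+\sqrt{p_s(a)}\big)^2\le4\mathcal H^2(q_s,p_s)\,(2r_{s-1}+S).
\]
The function \(S\mapsto S^2/(2r_{s-1}+S)\) is increasing, and \(\tau_s\le r_{s-1}\). Hence
\[
\mathcal H^2(q_s,p_s)\ge\frac{\tau_s^2}{12\,r_{s-1}}=\eta_s .
\]
This single term contributes at least \(\nu(s)\eta_s=\eta\) to (5.1). \(\square\)

**Proof of Theorem 5.1.** Only the lower bound remains. Take \(p_s\) and \(\nu\) from Lemma 5.3, put \(\lambda:=c(1-1/k)^m\), and fix an integer \(T\ge0\).

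The states are the strings
\[
(s_0,a_0,\dots,s_{t-1},a_{t-1},s_t),\qquad 0\le t\le T,\quad s_i\in\{1,\dots,N\},\quad a_i\in A,
\]
together with one absorbing state. All actions are feasible at every string, and only action 0 is feasible at the absorbing state. The initial state \(s_0\) has law \(\nu\). For \(t<T\), action \(a\) appends \((a,s)\) to the string, where \(s\) is drawn independently from \(\nu\). For \(t=T\), every action leads to the absorbing state.

Let \(\varphi^*\) use the distribution \(p_s\) at every string ending in \(s\). Take \(c_0:=0\). For every subset \(B\) of the finite set \(\mathbb K\), impose the constraint with cost \(1_B\) and bound \(\mu^{\varphi^*}(B)\). Then \(\varphi^*\) is optimal, and
\[
\operatorname{err}(\varphi)=d(\mu^\varphi,\mu^{\varphi^*})\qquad\forall\varphi\in\Phi .
\]

Let \(\varphi\in\mathcal R_m\), and let \(P_t\) and \(P_t^*\) be the laws of \((x_t,a_t)\) under \(\varphi\) and \(\varphi^*\). Consider a possibly empty prefix \(\omega=(s_0,a_0,\dots,s_{t-1},a_{t-1})\) with \(t\le T\). The \(N\) distributions \(\varphi(\cdot|\omega,s)\) are assembled from the same \(m\) weights. By (5.1),
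\[
\sum_{s,a}\nu(s)\sqrt{\varphi(a|\omega,s)\,p_s(a)}\le1-\lambda .
\]
Induction on \(t\) gives \(\sum_{(x,a)}\sqrt{P_t(x,a)P_t^*(x,a)}\le(1-\lambda)^{t+1}\), and so
\[
d(P_t,P^*_t)\ge1-(1-\lambda)^{t+1}\qquad(0\le t\le T).
\]
The laws belonging to different times \(t\le T\) are carried by disjoint subsets of \(\mathbb K\). Therefore
\[
\operatorname{err}(\varphi)\ge(1-\alpha)\sum_{t=0}^T\alpha^t\big(1-(1-\lambda)^{t+1}\big).
\]
The right side does not depend on \(\varphi\). By the identity in (4.3), it tends to \(g_\alpha(\lambda)\) as \(T\to\infty\). \(\square\)

**Remark 5.4.** The proof applies (5.1) separately to each prefix. Hence the lower bound persists if the controller chooses new weights and new deterministic rules at each time, as functions of the whole past. It is only required that the \(m\) weights be chosen before the current state is observed.

## 6. Concluding remarks and open problems

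For problems with at most \(k\) actions and costs in \([0,1]\), the number \(n+1\) in [7] is the endpoint of a trade-off governed by \(\Lambda_k(n,m)\). The dynamics can amplify this quantity by the effective horizon \(1/(1-\alpha)\), until the error saturates, and by no more.

Three questions remain. First, Theorem 2.3 is exact, but Theorem 4.2 determines the error only within the factor \(96m\bar n^2\). We have not found the correct polynomial factor, which matters most when \(\Lambda\ge1-\alpha\).

Second, the examples in section 5 record the whole history and constrain every set of state-action pairs, so they use a very large number of constraints. It would be useful to know how many are really needed for Theorem 5.1.

Third, the constant \(c\) in Lemma 5.3 is far from optimized. Its best value is open, as is the precise shape of the transition in (1.4).
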